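\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\mB}{\mathrm m^{\mathrm B}}
\newcommand{\mA}{\mathrm m}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\proofref}[1]{\noindent\textit{Proof: Appendix~\ref{#1}.}\par\medskip}
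\newcommand{\role}[1]{\par\noindent\textit{Role.} #1\par}

\title{Agnostic Bandit Multiclass PAC Learning:\\Optimal Dimension Bounds and a Noise Direct Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many rounds of bandit feedback does a multiclass learner need when no hypothesis fits the data? The bandit DS dimension $B$ governs the realizable case, but known agnostic bounds can be quadratic in $B$. We prove that, at constant confidence, every class is agnostically learnable in $\tO(B/\eps^2)$ rounds, and that error $(1+\gamma)\opt+\eps$ is reachable at the realizable rate for every fixed $\gamma>0$. Both facts follow from one bound in terms of the list DS dimensions, the noise level, the accuracy, and the confidence. This bound is optimal for every possible value of the dimensions. Each class extends to a class with exactly the same dimensions that attains it, up to logarithmic factors, at all accuracies, confidences, and noise levels above the accuracy. In particular, the full-information rule that agnostic complexity is realizable complexity plus an estimation term fails under bandit feedback, by a factor as large as $1/\eps$. The reason is that noise can make many label groups look alike, so that each must be learned before it can be dismissed. We also determine the worst-case cost of confidence in the realizable case, and show that no finite list of monotone dimensions describes either cost for all classes.
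\end{abstract}

\section{Introduction}\label{sec:intro}
Under bandit feedback, a learner sees an instance, names a label, and is told only whether that label was right. \citet{Daniely11} asked how many such rounds PAC learning takes. When some hypothesis is perfect, the answer is now known up to logarithmic factors. \citet{HMMS26} showed that at constant confidence it is $B/\eps$ for every nontrivial class, where $B$ is the bandit DS dimension and $\eps$ is the accuracy. \citet{ZYW26} gave a lower bound for all classes and found that high confidence can cost much more than $B$ suggests.

The agnostic case has had no comparable theory. Let $R$ be the largest number of labels that the class uses at one instance, let $d$ be its DS dimension, and put $L=\ln(1/\delta)$ for failure probability $\delta$. The best known bound, due to \citet{Erez26}, is
\begin{equation}\label{eq:known}
\tO\left(\Bigl(\frac R\eps+\frac1{\eps^2}\Bigr)(d+L)\right).
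\end{equation}
It is optimal in terms of $R$ and $d$. But it does not involve $B$, and $Rd$ can be of order $B^2$. With full information, agnostic complexity is realizable complexity plus a $1/\eps^2$ estimation term \citep{Cohen25,Pabbaraju26}. The natural guess for bandit feedback is therefore $B/\eps+d/\eps^2$.

We show that this guess is false and determine the bound that replaces it. Let $d_\ell$ be the DS dimension for lists of size $\ell$. For a real number $G\ge1$, define
\begin{equation}\label{eq:psi}
B_G=\max_{\ell\ge1}\ \min\{R,G\ell\}\,d_\ell,
\qquad
\Psi(G)=B_G+Gd+(R+G)L.
\end{equation}
The parameter $G$ is the ratio of noise to accuracy. It counts how many hypotheses can each explain a separate $\eps$ share of the noisy labels. The quantity $B_G$ is at most $\min\{GB,Rd\}$.

\subsection{Main Results and How They Fit Together}
We give a general algorithm, isolate the obstruction that it meets, and then show that this obstruction can be added to any class without changing its dimensions.

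\textit{First learn every class under arbitrary noise.}
Let $\opt$ be the least error in the class. For every $G\ge1$, a proper learner achieves
\begin{equation}\label{eq:main}
\err(\hat h)\le\Bigl(1+\frac1G\Bigr)\opt+\eps
\qquad\text{in}\qquad
\tO\Bigl(\frac{\Psi(G)}\eps\Bigr)\text{ rounds},
\end{equation}
under every distribution (Theorem~\ref{thm:upper}). At constant confidence, taking $G=1/\eps$ gives agnostic learning in $\tO(B/\eps^2)$ rounds. Taking $G$ constant shows that the class-by-class characterization of \citet{HMMS26} survives arbitrary noise, provided a factor arbitrarily close to one is allowed on $\opt$. The bound also contains \eqref{eq:known}.

\textit{Next show that noise forces repeated learning.}
We construct a class with $g$ groups of labels, each carrying a linear class. One group labels its share of the data correctly, and the others supply random labels. A learner cannot tell which group is which until it has spent enough rounds on a group to learn it. The cost is thus $g$ times the cost of one group (Theorem~\ref{thm:noise}). We call this a noise direct sum. It gives classes that need $\Omega(B/\eps^2)$ rounds although $B/\eps+d/\eps^2=O(B/\eps)$.

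\textit{Finally match the bounds for every value of the dimensions.}
Every class extends to a class with the same $R$, the same $B$, and the same $d_\ell$ for all $\ell$, whose sample complexity is
\begin{equation}\label{eq:envelope}
\tT\Bigl(\frac{\Psi(\nu/\eps)}\eps\Bigr)\ \text{ at noise level }\nu\ge\eps,
\qquad
\tT\Bigl(\frac{B+R\min\{L,d\}+L}\eps\Bigr)\ \text{ without noise}
\end{equation}
(Theorem~\ref{thm:complete}). The second expression is also an upper bound for every class (Theorem~\ref{thm:confidence}), so the confidence profile found by \citet{ZYW26} is the worst possible one for its dimensions.

Some classes are easier than \eqref{eq:envelope}, and we do not give a formula for each individual class. Theorem~\ref{thm:nofinite} shows that no monotone formula in finitely many monotone dimensions can do so.

\subsection{Relation to Earlier Work}
The DS dimension is due to \citet{DS14} and its list version to \citet{CP23}. We use the sharp list prediction bound of \citet{Pabbaraju26}, which builds on \citet{Sauer26}. Fast agnostic bandit rates were first obtained by \citet{Erez24}. \citet{Erez26} state \eqref{eq:known} with the alphabet size and the Natarajan dimension. Pointwise relabeling replaces the former by $R$, and the latter is within a factor $O(\log R)$ of $d$. Noise-dependent rates with full information are studied by \citet{Li26}. \citet{Hutton26} treat realizable learning from general label queries, and \citet{Multiple26} treat instances with several correct labels.

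Our learner uses three earlier ideas. Exploring within successively halved lists is the ListCascade principle of \citet{HMMS26}. Running multiplicative weights over a finite cover, with rewards for labels not yet covered, is due to \citet{Cohen25}; covers built from unlabeled data appear in \citet{HKLM22}. Using such rewards to control the variance of importance sampling is due to \citet{Erez26}. Lemma~\ref{lem:saturate} adds two things. It yields lists whose size does not grow with the size of the cover, which lets the cascade continue under noise. It also charges only the mass that the comparator misses, which gives the dependence on $\opt$.

Our hard classes extend the binary multiplexer of \citet{ZYW26} to larger fields, and we join blocks along a base function as they do. Proposition~\ref{prop:conflower} is their lower-bound argument with the number of groups decoupled from the rank. The noise lower bound needs a different argument, because wrong groups now give positive responses. It uses the leftover hash lemma \citep{ILL89}. Impossibility results for dimensions are known for distribution learning \citep{LB24} and structured bandits \citep{Brukhim25}. Theorem~\ref{thm:nofinite} concerns rates in a model where a single dimension does characterize learnability.

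\textit{Organization.}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:upper} gives the learner and Section~\ref{sec:noise} the direct sum. Section~\ref{sec:confidence} treats realizable confidence, and Section~\ref{sec:tight} gives optimality and its consequences. All proofs are in the appendices, which begin with an index and the external results we use.

\section{Protocol and Dimension Profile}\label{sec:model}
Fix an instance space $\cX$, a finite label set $\cY$, and a class $\cH\subseteq\cY^\cX$. In round $t$ a pair $(x_t,y_t)$ is drawn independently from an unknown distribution $P$. The learner sees $x_t$, predicts $\hat y_t$, and learns whether $\hat y_t=y_t$. A positive response therefore \emph{reveals} the pair. The learner may be adaptive and randomized, and may output any classifier. To \emph{skip} a round is to predict arbitrarily and discard the response. Computation is unrestricted, and all rules and events are assumed measurable.

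A \emph{list} is a set $\mu\subseteq\cX\times\cY$. Its labels at $x$ form the set $\mu(x)$, and its size is $\max_x|\mu(x)|$. We identify a classifier with its graph. For any list or classifier $f$, put $\err(f)=1-P(f)$, and let $\opt=\inf_{h\in\cH}\err(h)$.

Let $\mA_\cH(\eps,\delta,\nu)$ be the least number of rounds in which some learner achieves error at most $\opt+\eps$ with probability at least $1-\delta$, for every $P$ with $\opt\le\nu$. The agnostic problem is $\nu=1$. Let $\mB_\cH(\eps,\delta)$ be the same quantity when the labels are given by a member of $\cH$. Then $\mB_\cH(\eps,\delta)\le\mA_\cH(\eps,\delta,\nu)$, and neither quantity decreases when the class is enlarged.

\begin{definition}[Witnesses and dimensions]\label{def:dim}
Two vectors are \emph{$i$-neighbors} if they differ exactly in coordinate $i$. A \emph{witness} on $x_1,\ldots,x_r$ with multiplicities $N_1,\ldots,N_r\ge1$ is a finite nonempty set of vectors $(h(x_1),\ldots,h(x_r))$, with $h\in\cH$, in which every vector has at least $N_i$ $i$-neighbors for every $i$. The bandit DS dimension $B$ is the supremum of $\sum_iN_i$ over witnesses. The list dimension $d_\ell$ is the supremum of $r$ over witnesses with all multiplicities equal to $\ell$, or zero if there are none. We put $d=d_1$ and define the width $R=\max_x|\{h(x):h\in\cH\}|$. The \emph{profile} of $\cH$ is $(R,B,d_1,d_2,\ldots)$.
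\end{definition}

We assume $R\ge2$ and $B<\infty$. The definition gives
\begin{equation}\label{eq:basic}
d_1\ge\cdots\ge d_{R-1}\ge1,\qquad d_\ell=0\ \ (\ell\ge R),\qquad \ell d_\ell\le B,\qquad R\le2B.
\end{equation}
Write $[n]=\{1,\ldots,n\}$, $\lambda=\lceil\log_2R\rceil$, and $\Lambda=\ln(2+B+G+L+1/\eps)$, with $G=1/\eps$ when no $G$ is specified. The symbols $\tO$ and $\tT$ hide a fixed power of $\Lambda$, so they never hide a factor $L$. The \emph{standard range} is $0<\eps\le1/16$ and $0<\delta\le1/4$. An \emph{anchor} is an instance at which all hypotheses agree. A class is \emph{nontrivial} if it has an anchor or if $B$ is attained by a witness on at least two instances.

\section{An Agnostic Learner for Every Class}\label{sec:upper}
Without noise, every revealed pair comes from the target, so a list learner can be trained on these pairs directly. With noise, about $G$ different hypotheses may each deserve a place in the list. A list of size $s$ must then be assembled from lists of size about $s/G$, which is why $d_{s/G}$ appears in \eqref{eq:psi}. The difficulty is to find all $G$ parts for the price of one. Fitting their union to a sample would multiply the dimension by $G$.

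\subsection{Reward Only the Labels That Are Still Poorly Covered}
The basic module is called \textsc{Saturate}. Its inputs are a list $\mu$ of size at most $s$, a finite family $\cF$ of lists, a nonincreasing function $\phi:[0,1]\to[0,1]$, and a number of rounds $m$. It maintains a distribution $\pi_t$ on $\cF$, with $\pi_1$ uniform. For a pair $z$, put
\[
p_t(z)=\pi_t\{f\in\cF:z\in f\},\qquad \bar p_t=\frac{p_1+\cdots+p_t}m.
\]
In round $t$, predict each label of $\mu(x_t)$ with probability $1/s$, and skip with the remaining probability. If a pair $z$ is revealed, multiply the weight of every $f$ containing $z$ by $1+\phi(\bar p_t(z))$ and renormalize. Otherwise keep the weights. Return $\bar p=\bar p_m$. If the members of $\cF$ have size at most $b$, then $\sum_y\bar p(x,y)\le b$ for every $x$.

\begin{lemma}[Saturation]\label{lem:saturate}
Let $\eta,\alpha\in(0,1)$ and $m\ge(4s/\eta)\ln(|\cF|^2/\alpha)$. With probability at least $1-\alpha$, every $f\in\cF$ satisfies
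\[
\int_{f\cap\mu}(1-\bar p)\,\phi(\bar p)\,dP\le\frac\eta2+2\err(f)\int_0^1\phi(u)\,du.
\]
\end{lemma}
\proofref{app:saturate}

A list loses relative weight only on pairs that it misses. Each such pair can do a limited amount of harm, since its reward shrinks as it becomes covered. No weight can exceed one, so no list can keep collecting large rewards.

\subsection{Cover, Halve, Explore, and Select}
\textit{Build covers.}
Unlabeled instances give a finite subclass $\cF_0$ that approximates $\cH$. For each $\ell<R$ they also give a family $\cF_\ell$ of lists of size $\tO(\ell)$, with $\ln|\cF_\ell|=\tO(d_\ell)$, one of which nearly contains any given hypothesis.

\textit{Halve the list.}
Start from all realized labels. At list size $s$, run \textsc{Saturate} on $\cF_\ell$ with $\ell\approx s/G$. Take $\phi$ to be the indicator of $[0,\tau)$ with $\tau\approx1/G$, and keep the pairs with $\bar p\ge\tau$. This halves the list in about $s(d_\ell+L)/\eps$ rounds. Repeat until the size is $\tO(G)$.

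\textit{Explore and select.}
Run \textsc{Saturate} once more on $\cF_0$, with $\phi(u)=1/(1+su)$. Its output defines a sampling rule under which the error of each hypothesis can be estimated with variance roughly proportional to that error. Return the hypothesis with the least estimate. Appendix~\ref{app:upper} gives the exact parameters.

\begin{theorem}[Agnostic guarantee]\label{thm:upper}
For every class, every $G\ge1$, and all $\eps,\delta\in(0,1)$, there is a learner that uses $O(\Lambda^6\Psi(G)/\eps)$ rounds and, under every distribution, returns $\hat h\in\cH$ with
\[
\Pr\bigl[\err(\hat h)\le(1+1/G)\opt+\eps\bigr]\ge1-\delta.
\]
Consequently, $\mA_\cH(\eps,\delta,\nu)=\tO\bigl(\Psi(\max\{1,\nu/\eps\})/\eps\bigr)$ for every $\nu\in[0,1]$.
\end{theorem}
\proofref{app:upper}

The learner does not need to know $\opt$, and it runs in $O(\log R)$ nonadaptive batches.

\begin{corollary}[The bandit DS dimension under noise]\label{cor:bds}
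Fix $\delta=1/4$ and let $\eps\le1/16$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Every class has $\mA_\cH(\eps,1/4,1)=\tO(B/\eps^2)$. At $\eps=1/16$ its agnostic sample complexity is $\tT(B)$.
\item For every nontrivial class and every fixed $\gamma\in(0,1]$, the optimal number of rounds for error $(1+\gamma)\opt+\eps$ under all distributions is $\tT(B/\eps)$.
\end{enumerate}
\end{corollary}
\proofref{app:upper}

\section{A Noise Cost That Every Group Must Pay}\label{sec:noise}
The factor $G$ inside $B_G$ could be an artifact of keeping a list for every plausible hypothesis. A better learner might dismiss most of them cheaply. We now show that this is impossible in general.

\subsection{Multiplexers over Larger Fields}
Let $g,n\ge1$ and let $k$ be a prime power. The class $\cM(g,k,n)$ has instance space $\{a\}\cup\F_k^n$ and labels $[g]\times\F_k$. Its hypotheses are
\[
h_{j,\theta}(a)=(1,0),\qquad h_{j,\theta}(x)=(j,\langle\theta,x\rangle)\quad(x\in\F_k^n),
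\qquad j\in[g],\ \theta\in\F_k^n.
\]
The first entry of a label is its \emph{group}. The point $a$ is an anchor, and the other instances are \emph{informative}. Lemma~\ref{lem:muxdim} computes the profile:
\begin{equation}\label{eq:muxdim}
R=gk,\qquad B=\max\{gk-1,(k-1)n\},\qquad
d_\ell=\begin{cases}n,&1\le\ell<k,\\1,&k\le\ell<gk.\end{cases}
\end{equation}
Without noise, finding the group costs about $gk/\eps$ rounds and learning it costs about $kn/\eps$. With noise, the second cost is paid $g$ times.

\subsection{Hide One Group among Decoys}
Give the informative instances total mass $8g\eps$, and let the group of the label be uniform. In one hidden group the second entry is $\langle\theta,x\rangle$. In all other groups it is uniformly random. An accurate classifier must name the hidden group on most informative instances.

\begin{theorem}[Noise direct sum]\label{thm:noise}
Let $g\ge2$, $n\ge32+4\log_2g$, and $0<8g\eps\le\nu\le1$. Then
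\[
\mA_{\cM(g,k,n)}(\eps,1/4,\nu)\ge\frac{gkn}{2048\,\eps}.
\]
The bound holds for adaptive, randomized, improper learners, even when the Bayes classifier belongs to the class.
\end{theorem}
\proofref{app:noise}

With fewer rounds, a typical group gives at most $kn/8$ responses that could depend on $\theta$, and at most $n/8$ of them are positive. Such a response string takes at most $k^{3n/8}$ values, so most of the entropy of $\theta$ remains. The inner product of $\theta$ with a fresh instance is then nearly uniform, even given that instance. The hidden group therefore continues to look like a decoy, however the learner chooses its next prediction.

\section{When Confidence Stops Costing the Width}\label{sec:confidence}
Theorem~\ref{thm:upper} contains the term $RL/\eps$, as does the realizable bound of \citet{ZYW26}. Under noise this term is necessary, because a good label can be rejected many times by chance. Without noise a rejection is a proof, and the product of width and confidence stops growing at $L=d$.

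\begin{theorem}[Realizable confidence bound]\label{thm:confidence}
For every class and all $\eps,\delta\in(0,1)$,
\[
\mB_\cH(\eps,\delta)=\tO\left(\frac{B+R\min\{L,d\}+L}\eps\right).
\]
\end{theorem}
\proofref{app:confidence}

The algorithm for $L>d$ halves the list using negative responses alone. It guesses uniformly from a list of size $s$, and then picks $s/2$ surviving hypotheses greedily so as to cover as many labels as possible. If their union still missed much of the target, it would contain many wrong labels, none of which had been guessed. This is far less likely than the survival of one wrong hypothesis.

Since $Rd\le2B^2$, every class satisfies the additive bound $\tO((B^2+L)/\eps)$. \citet{ZYW26} showed that the exponent two cannot be lowered. Their argument also gives the following form, which we need for general profiles.

\begin{proposition}[Confidence across $g$ groups]\label{prop:conflower}
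For $g\ge4$ and $n\ge32+4\log_2g$, in the standard range,
$\mB_{\cM(g,2,n)}(\eps,\delta)\ge g\min\{n,L\}/(1024\eps)$.
\end{proposition}
\proofref{app:confidence}

\section{Optimality for Every Profile}\label{sec:tight}
\subsection{Completing a Class}
Take classes on disjoint instance spaces, called blocks, and fix a base hypothesis in each. Their \emph{gluing} consists of the functions that follow an arbitrary hypothesis on one block and the base hypotheses on all other blocks. Its profile is the entrywise maximum of the block profiles (Lemma~\ref{lem:glue}).

Given $\cH$, let $\cH^\sharp$ be the gluing of $\cH$ with the classes $\cM(\lfloor R/k\rfloor,k,d_{k-1})$, where $k$ runs over the powers of two in $[2,R]$. Each new block uses at most $R$ labels, which we take from $\cY$. Only finitely many instances are added, and the restriction of $\cH^\sharp$ to $\cX$ is $\cH$.

\begin{theorem}[Matching lower bounds]\label{thm:complete}
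For every class $\cH$, the class $\cH^\sharp$ has the same profile as $\cH$. There is a universal $c>0$ such that, throughout the standard range and for all $\nu\in[\eps,1]$,
\[
\mA_{\cH^\sharp}(\eps,\delta,\nu)\ge\frac{c\,\Psi(\nu/\eps)}{\lambda\eps},
\qquad
\mB_{\cH^\sharp}(\eps,\delta)\ge\frac{c\,(B+R\min\{L,d\}+L)}{\lambda\eps}.
\]
\end{theorem}
\proofref{app:complete}

With Theorems~\ref{thm:upper} and~\ref{thm:confidence}, this proves \eqref{eq:envelope}. No bound depending only on the profile can improve on ours by more than logarithmic factors, at any profile or any point of this range.

\subsection{What Dimensions Cannot Express}
\begin{corollary}[Failure of the two-term formula]\label{cor:separation}
Fix $\delta=1/4$ and $\nu=1$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every power of two $n\ge64$, two classes share a profile with $B=n^2-1$ and $d=n$, yet have sample complexities $\tT(n^4)$ and $\tT(n^3)$ at $\eps=1/(8n)$. These are the orders of $B/\eps^2$ and $B/\eps+d/\eps^2$, respectively.
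\item For every $\sigma\in[0,1]$ and every power of two $R\ge16$, some class of width $R$ has $B=\Theta(R)$ and sample complexity $\tT(B/\eps^{1+\sigma})$ for all $\eps\in[1/R,1/16]$.
\end{enumerate}
\end{corollary}
\proofref{app:limits}

Two dimensions describe agnostic learning with full information, so one might hope that a few more would suffice here. They do not. Call a real-valued parameter $D$ of finite classes \emph{monotone} if $D(\cH)\le D(\cH')$ whenever $\cH\subseteq\cH'$. Every dimension defined as the largest size of a shattered structure is monotone.

\begin{theorem}[No finite list of dimensions]\label{thm:nofinite}
Let $D_1,\ldots,D_r$ be monotone, and let $F(u_1,\ldots,u_r,\eps,\delta)>0$ be nondecreasing in each $u_i$. There are finite classes with arbitrarily large $B$ for which $F(D_1(\cH),\ldots,D_r(\cH),\eps,\delta)$ and $\mA_\cH(\eps,\delta,1)$ differ by a factor of at least $B^{1/(9r+9)}$, at $\delta=1/4$ and some $\eps\ge1/B$. The same holds for $\mB_\cH(\eps,\delta)$, at $\eps=1/16$ and some $\delta\ge e^{-B}$.
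\end{theorem}
\proofref{app:limits}

The realizable assertion extends the separation of \citet{ZYW26} from their three parameters to any finite monotone list.

\section{Conclusion}
The bandit DS dimension controls learning under arbitrary noise. It gives the optimal rate for every nontrivial class when a fixed factor above one is allowed on the best error. When no such factor is allowed, noise can force a learner to solve many realizable problems in order to select one. The quantity $B_G$ is the largest cost of this kind that a profile permits, up to logarithmic factors.

Three questions remain open. Theorem~\ref{thm:nofinite} leaves room for a scale-sensitive dimension, with one value for each $G$, that describes each class individually. Our logarithmic factors are not optimized. Finally, our learners enumerate large covers, and we do not know whether an optimization oracle suffices to achieve the same bounds.

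\appendix
\section{Result Index and External Tools}\label{app:tools}
\begin{center}
\begin{tabular}{lll}
\toprule
Result & Content & Proof\\
\midrule
Lemma~\ref{lem:saturate} & Saturation inequality & \ref{app:saturate}\\
Theorem~\ref{thm:upper}, Corollary~\ref{cor:bds} & Agnostic learner & \ref{app:upper}\\
Theorem~\ref{thm:noise} & Noise direct sum & \ref{app:noise}\\
Theorem~\ref{thm:confidence}, Proposition~\ref{prop:conflower} & Realizable confidence & \ref{app:confidence}\\
Theorem~\ref{thm:complete} & Optimality for every profile & \ref{app:complete}\\
Corollary~\ref{cor:separation}, Theorem~\ref{thm:nofinite} & Limits of dimensions & \ref{app:limits}\\
\bottomrule
\end{tabular}
\end{center}
Besides standard concentration and information inequalities, we use four results.
\begin{enumerate}[label=(F\arabic*),itemsep=3pt]
\item\label{f:list} \emph{List prediction} (\citealp[Theorem~1]{Pabbaraju26}, with the one-inclusion predictor of \citealp{CP23}). For each $\ell$, a deterministic rule $\mathsf A_\ell$ maps realizable samples to lists of size at most $\ell$. If a sample $S$ of size $r$ and a further pair $z$ are drawn independently from a realizable distribution, then $\Pr[z\notin\mathsf A_\ell(S)]\le d_\ell/(r+1)$.
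\item\label{f:nat} \emph{Counting restrictions} \citep{Nat89}. The class has at most $(mR^2)^d$ restrictions to $m\ge1$ instances. This is Natarajan's lemma after pointwise relabeling into $[R]$, since the Natarajan dimension is at most $d$.
\item\label{f:vc} \emph{Relative deviations} \citep{AST93}. Let a family of events have growth function $\Pi$, and let $\widehat P$ be the empirical law of $m$ independent draws from $P$. With probability at least $1-\alpha$, every event $E$ in the family has $P(E)\le2\widehat P(E)+(4/m)\ln(4\Pi(2m)/\alpha)$.
\item\label{f:base} \emph{Realizable baseline} \citep{ZYW26}. In the standard range, $\mB_\cH\ge B/96$ for every class, and $\mB_\cH\ge(B+L)/(192\eps)$ for every nontrivial class. Both follow from their all-class lower bound, because their anchored dimension is always at least $B-R+1$, and is at least $B/2$ for nontrivial classes.
\end{enumerate}

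\section{Proofs for the Agnostic Learner}
\subsection{The Saturation Inequality}\label{app:saturate}
\role{This inequality is applied in each halving stage and once more before selection.}
\begin{proof}[Proof of Lemma~\ref{lem:saturate}]
Fix $f\in\cF$ and write $\phi_t=\phi\circ\bar p_t$. The functions $p_t$ and $\phi_t$ are determined before round $t$. Given the past, that round reveals a pair in a set $E$ with probability $P(E\cap\mu)/s$. If $z$ is revealed, the normalizing factor is $1+p_t(z)\phi_t(z)$. Thus $\pi_t(f)/\pi_{t+1}(f)$ equals $1+p_t(z)\phi_t(z)$ when $z\notin f$. When $z\in f$, it equals
\[
\frac{1+p_t(z)\phi_t(z)}{1+\phi_t(z)}\le1-\frac{(1-p_t(z))\phi_t(z)}2,
\]
because $\phi_t\le1$. If nothing is revealed, it equals one. Its conditional expectation is therefore at most $1-\Delta_t\le e^{-\Delta_t}$, where
\[
\Delta_t=\frac1{2s}\int_{f\cap\mu}(1-p_t)\phi_t\,dP-\frac1s\int_{\mu\setminus f}p_t\phi_t\,dP.
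\]
Hence $\exp(\Delta_1+\cdots+\Delta_t)/\pi_{t+1}(f)$ is a nonnegative supermartingale with initial value $|\cF|$. Since $\pi_{m+1}(f)\le1$, Markov's inequality and a union bound give
\[
\sum_{t=1}^m\Delta_t\le\ln\frac{|\cF|^2}\alpha\le\frac{\eta m}{4s}
\]
for all $f$, with probability at least $1-\alpha$.

At each pair, $\bar p_t$ is nondecreasing in $t$, from $\bar p_0=0$ to $\bar p\le1$. As $\phi$ is nonincreasing,
\[
\sum_t(1-p_t)\phi_t\ge m(1-\bar p)\phi(\bar p),
\qquad
\sum_tp_t\phi_t=m\sum_t(\bar p_t-\bar p_{t-1})\phi(\bar p_t)\le m\int_0^1\phi.
\]
Substitute these bounds, use $P(\mu\setminus f)\le\err(f)$, and multiply by $2s/m$.
\end{proof}

\subsection{Covers from Unlabeled Instances}
\begin{lemma}[Finite covers]\label{lem:cover}
Let $\eta,\alpha\in(0,1)$ and $q=\lceil\log_2(m_0+1)\rceil$, and suppose that
\begin{equation}\label{eq:m0}
\eta m_0\ge16\bigl(dq\ln(2m_0R)+\ln(4/\alpha)\bigr).
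\end{equation}
From $m_0$ unlabeled instances one can build a subclass $\cF_0\subseteq\cH$ and, for each $\ell\in[R-1]$, a family $\cF_\ell$ of lists of size at most $q\ell$, with
\[
\ln|\cF_0|\le2d\ln(m_0R),\qquad\ln|\cF_\ell|\le2qd_\ell\ln(m_0R).
\]
For each fixed $h\in\cH$ and each of these families, with probability at least $1-\alpha$ some member $f$ has $\Pr_x[h(x)\notin f(x)]\le\eta$. In particular $P(h\setminus f)\le\eta$.
\end{lemma}
\role{These families are the inputs to \textsc{Saturate}. Building them uses no responses.}
\begin{proof}
Let $\cF_0$ contain one hypothesis for each restriction to the sample. Its size is bounded by \ref{f:nat}. Some member agrees with $h$ on the sample. Apply \ref{f:vc} to the events $\{x:f(x)\ne h(x)\}$, $f\in\cH$. By \ref{f:nat} and \eqref{eq:m0}, that member disagrees with $h$ on mass at most $\eta$.

Let $\cF_\ell$ consist of all unions $\mathsf A_\ell(S_1)\cup\cdots\cup\mathsf A_\ell(S_q)$, where each $S_j$ is a realizable sequence of $2d_\ell$ labeled sample instances. There are at most $(m_0R)^t$ such unions, where $t=2qd_\ell$.

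Label the sample by $h$. Applying \ref{f:list} to the uniform distribution on any nonempty part of the sample shows that some $S_j$ covers more than half of that part. Repeating this on the uncovered part $q$ times covers the whole sample. The resulting union is determined by $h$ and a sequence of $t$ sample indices.

For a fixed index sequence, the union is independent of the other instances, of which there are at least $m_0-t\ge m_0/2$. The probability that it covers all of them while missing mass greater than $\eta$ is at most $e^{-\eta m_0/2}$. Finally, $m_0^te^{-\eta m_0/2}\le\alpha$ by \eqref{eq:m0}.
\end{proof}

\subsection{Composition and the Total Budget}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Set the parameters.}
Put
\[
\eta=\frac\eps{16\lambda},\qquad\tau=\frac1{16\lambda G},\qquad\alpha=\frac\delta{2\lambda+3}.
\]
Take the least $m_0$ satisfying \eqref{eq:m0}. Then $m_0=O(\Lambda^3(d+L)/\eps)$ and $q=O(\Lambda)$. Spend $m_0$ rounds building the covers, and put $s_*=2q/\tau=32q\lambda G$. Every call to \textsc{Saturate} uses fresh rounds, with the least length allowed by Lemma~\ref{lem:saturate}.

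For the analysis, fix $h\in\cH$ and write $\xi=\err(h)$. We use at most $\lambda+1$ covers, at most $\lambda+1$ calls to \textsc{Saturate}, and one concentration event. Each fails with probability at most $\alpha$, conditionally on the past where appropriate. Assume that none fails.

\textit{Halve the list.}
Start with $s=R$ and $\mu(x)=\{f(x):f\in\cH\}$, so that $h\subseteq\mu$. While $s>s_*$, put $\ell=\lfloor s/s_*\rfloor\in[R-1]$. Run \textsc{Saturate} with $\mu$, $s$, $\cF_\ell$, and the indicator $\phi$ of $[0,\tau)$. Let $\mu'=\{z:\bar p(z)\ge\tau\}$. Its size is at most $q\ell/\tau=\ell s_*/2\le s/2$. Replace $(\mu,s)$ by $(\mu',s/2)$. There are at most $\lambda$ such stages.

In one stage, take $f\in\cF_\ell$ with $P(h\setminus f)\le\eta$. Then $\err(f)\le\xi+\eta$. The integrand in Lemma~\ref{lem:saturate} is at least $1/2$ outside $\mu'$, so $P((f\cap\mu)\setminus\mu')\le\eta+4\tau(\xi+\eta)$. Hence
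\[
P((h\cap\mu)\setminus\mu')\le3\eta+4\tau\xi.
\]
From now on $\mu$ denotes the final list, of size at most $s_*$. A pair of $h$ outside it was lost at some stage. Thus $P(h\setminus\mu)\le\lambda(3\eta+4\tau\xi)$.

Write $\err_\mu(f)=1-P(f\cap\mu)\ge\err(f)$. Some $f^\star\in\cF_0$ has $P(h\setminus f^\star)\le\eta$, and therefore
\begin{equation}\label{eq:fstar}
\err_\mu(f^\star)\le\xi+\eta+\lambda(3\eta+4\tau\xi)\le\Bigl(1+\frac1{4G}\Bigr)\xi+\frac\eps4.
\end{equation}

\textit{Find a sampling rule.}
Run \textsc{Saturate} with $\mu$, $s_*$, $\cF_0$, and $\phi(u)=1/(1+s_*u)$, whose integral is $\ln(1+s_*)/s_*$. Now $\sum_y\bar p(x,y)\le1$. Let $\bar h(x)$ maximize $\bar p(x,\cdot)$, so that $\bar p\le1/2$ outside the graph of $\bar h$. For $z\in\mu$ put $\rho(z)=(\bar p(z)+1/s_*)/2$. These numbers sum to at most one at each instance. On $\mu\setminus\bar h$ we have $1/\rho=2s_*\phi(\bar p)\le4s_*(1-\bar p)\phi(\bar p)$. Lemma~\ref{lem:saturate} gives, for all $f\in\cF_0$,
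\begin{equation}\label{eq:variance}
V_f:=\int_{(f\cap\mu)\setminus\bar h}\frac{dP}\rho\le2s_*\eta+8\ln(1+s_*)\err_\mu(f).
\end{equation}

\textit{Estimate and select.}
A trial consists of two fresh rounds. In the first, predict $\bar h(x)$. Let $U_f=0$ if this reveals a pair in $f\cap\mu$, and $U_f=1$ otherwise. In the second, predict each $y\in\mu(x)$ with probability $\rho(x,y)$, and otherwise skip. Let $W_f=1/\rho(z)$ if this reveals a pair $z\in(f\cap\mu)\setminus\bar h$, and $W_f=0$ otherwise.

Then $\E[U_f-W_f]=\err_\mu(f)$ and $\E W_f\le\E W_f^2=V_f$. It follows that $\E U_f^2=\E U_f\le\err_\mu(f)+V_f$. The two rounds are independent, and $s_*\eta=2qG\eps$. By \eqref{eq:variance},
\[
\operatorname{Var}(U_f-W_f)\le\err_\mu(f)+2V_f\le\kappa\,(\err_\mu(f)+G\eps),
\qquad\kappa=8q+17\ln(1+s_*).
\]
Also $U_f-W_f\in[-2s_*,1]$. Put $u=\ln(2|\cF_0|/\alpha)$ and perform $m_1=\lceil8(4\kappa G+3s_*)u/\eps\rceil$ trials. By Bernstein's inequality, with probability at least $1-\alpha$ the empirical mean of every $U_f-W_f$ differs from $\err_\mu(f)$ by at most
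\begin{align*}
\sqrt{\frac{2\kappa(\err_\mu(f)+G\eps)u}{m_1}}+\frac{3s_*u}{m_1}
&\le\frac{\err_\mu(f)+G\eps}{8G}+\frac{(4\kappa G+3s_*)u}{m_1}\\
&\le\frac{\err_\mu(f)}{8G}+\frac\eps4.
\end{align*}
Return a minimizer $\hat h\in\cF_0$ of the empirical mean. Comparing it with $f^\star$ gives
\[
\Bigl(1-\frac1{8G}\Bigr)\err_\mu(\hat h)\le\Bigl(1+\frac1{8G}\Bigr)\err_\mu(f^\star)+\frac\eps2.
\]
With \eqref{eq:fstar} and $G\ge1$, this yields
\[
\err(\hat h)\le\Bigl(1+\frac2{7G}\Bigr)\Bigl[\Bigl(1+\frac1{4G}\Bigr)\xi+\frac\eps4\Bigr]+\frac{4\eps}7
\le\Bigl(1+\frac1G\Bigr)\xi+\eps.
\]
This holds with probability at least $1-\delta$ for each fixed $h$, and the learner does not depend on $h$. Let $\xi$ decrease to $\opt$ and use continuity of probability.

\textit{Count the rounds.}
A halving stage takes $O(\Lambda s(\Lambda^2d_\ell+L)/\eps)$ rounds. In that stage
\[
s\le\min\{R,2\ell s_*\}\le64q\lambda\min\{R,G\ell\},
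\]
so $sd_\ell=O(\Lambda^2B_G)$. The values of $s$ sum to at most $2R$. All halving stages together take $O((\Lambda^6B_G+\Lambda RL)/\eps)$ rounds. The last call to \textsc{Saturate}, the trials, and the covers take $O(\Lambda^4G(d+L)/\eps)$ rounds. The total is $O(\Lambda^6\Psi(G)/\eps)$.

For the last assertion, put $G=\max\{1,\nu/\eps\}$ and run the learner with parameters $2G$ and $\eps/2$. If $\opt\le\nu$, its excess error is at most $\eps$. Moreover $\Psi(2G)\le2\Psi(G)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bds}]
At $\delta=1/4$, \eqref{eq:basic} gives $\Psi(G)=O(GB)$. Apply Theorem~\ref{thm:upper} with $\nu=1$ for (i) and with $G=1/\gamma$ for (ii). A learner with either guarantee also solves the realizable problem, so \ref{f:base} gives the lower bounds.
\end{proof}

\section{Proofs of the Noise Direct Sum}
\subsection{Dimensions and Hashing}
\begin{lemma}[Multiplexer profile]\label{lem:muxdim}
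The profile of $\cM(g,k,n)$ is given by \eqref{eq:muxdim}.
\end{lemma}
\role{This allows a multiplexer to be attached to a class without changing its profile.}
\begin{proof}
All $gk$ labels occur at each nonzero vector. Thus $R=gk$, and the largest multiplicity of a one-point witness is $gk-1$. Consider a witness on $x_1,\ldots,x_r$ with $r\ge2$. No $x_i$ is the anchor. Two $i$-neighbors agree at another informative instance, so they belong to the same group. Hence $N_i\le k-1$. The difference of their parameters has nonzero inner product with $x_i$ and zero inner product with every other $x_j$. As this holds for every $i$, the instances are linearly independent, and $r\le n$. One group restricted to a basis attains $r=n$ with all $N_i=k-1$.
\end{proof}

\begin{lemma}[Leftover hashing; \citealp{ILL89}]\label{lem:hash}
Let $\theta$ be uniform on a nonempty set $\Theta\subseteq\F_k^n$, and let $x$ be independent and uniform on $\F_k^n$. Then $(x,\langle\theta,x\rangle)$ is within total variation distance $\frac12\sqrt{k/|\Theta|}$ of uniform.
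\end{lemma}
\begin{proof}
Let $Q_x$ be the law of $\langle\theta,x\rangle$ given $x$. Two distinct parameters have the same inner product with $x$ with probability $1/k$. Hence $\E_x\sum_uQ_x(u)^2\le1/|\Theta|+1/k$. By Cauchy--Schwarz,
\[
\E_x\sum_u|Q_x(u)-1/k|\le\Bigl(k\,\E_x\sum_uQ_x(u)^2-1\Bigr)^{1/2}\le\sqrt{k/|\Theta|}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}\label{app:noise}
A classifier \emph{selects} group $j$ if it names that group on more than half of $\F_k^n$. It selects at most one group. The proof below and that of Proposition~\ref{prop:conflower} allow the learner to predict labels outside $[g]\times\F_k$.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\textit{Define the distributions.}
Under $P_0$, the example is $(a,(1,0))$ with probability $1-8g\eps$. Otherwise it is $(x,(j,u))$ with $x$, $j$, and $u$ independent and uniform. The distribution $P_{J,\theta}$ is the same, except that $u=\langle\theta,x\rangle$ whenever $j=J$.

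At an informative instance under $P_{J,\theta}$, the label $h_{J,\theta}(x)$ has conditional probability $1/g$. Every other label has conditional probability at most $1/(2g)$. Thus $h_{J,\theta}$ is the Bayes classifier, and $\opt\le8g\eps\le\nu$. A classifier that does not select $J$ has excess error at least $8g\eps\cdot\frac12\cdot\frac1{2g}=2\eps$.

Put $w=\lfloor n/8\rfloor\ge n/16$. Fix a learner that uses $m\le gkw/(128\eps)$ rounds. It suffices to find $(J,\theta)$ under which it fails to select $J$ with probability greater than $1/4$.

\textit{Find a neglected group.}
Let $T_j$ count the informative rounds in which both the prediction and the label lie in group $j$. Let $T_j^+$ count the positive responses among them. Under $P_0$, an informative label is independent of the prediction. Therefore
\[
\sum_j\E T_j\le8\eps m\le\frac{gkw}{16},\qquad
\sum_j\E T_j^+\le\frac{8\eps m}k\le\frac{gw}{16}.
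\]
For a uniformly random $j$, each of the events $T_j>kw$ and $T_j^+>w$ has probability at most $1/16$. The output selects $j$ with probability at most $1/2$. Hence some fixed group $J$ has the following property. Under $P_0$, the event
\[
\mathcal E=\{T_J\le kw,\ T_J^+\le w,\ \text{the output does not select }J\}
\]
has probability at least $3/8$. We compare this null process with the planted process, which draws $\theta$ uniformly and then uses $P_{J,\theta}$.

\textit{Count what the learner can know about $\theta$.}
After $t$ rounds, let $\omega$ consist of the learner's seed, the instances, the groups of the labels, and all labels except the informative ones in group $J$. The \emph{record} is $\omega$ together with the responses. It determines the learner's behavior. Call it \emph{light} if so far $T_J\le kw$ and $T_J^+\le w$.

In the planted process, $\omega$ is independent of $\theta$. Fix $\omega$. The record is then a function of $\theta$, so it partitions $\F_k^n$ into cells. Given the record, $\theta$ is uniform on its cell.

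In a round not counted by $T_J$, the response is determined by $\omega$ and the prediction. Two different records therefore first differ in the response of a round that is counted in both. Consequently a light record is determined by its string of counted responses, padded with zeros to length $kw$. This string has at most $w$ ones. The number of light cells is thus at most
\[
\sum_{i\le w}\binom{kw}i\le(ek)^w\le k^{3w}.
\]

\textit{Compare the next example.}
Given a record with cell $\Theta$, the law of the next planted example differs from $P_0$ only on informative examples of group $J$, which have mass $8\eps$. By Lemma~\ref{lem:hash}, the total variation distance is at most $4\eps\sqrt{k/|\Theta|}$. By Cauchy--Schwarz, the expectation of this distance on light records is at most
\[
\sum_{\Theta\text{ light}}\frac{|\Theta|}{k^n}\cdot4\eps\sqrt{\frac k{|\Theta|}}
\le4\eps\,k^{(1+3w-n)/2}.
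\]

\textit{Couple the two processes.}
Give both processes the same seed. While their records agree, couple the next entries maximally. The next entry is the same function of the record and the next example in both processes. The probability that they ever separate from a light common record is therefore at most
\[
4\eps m\,k^{(1+3w-n)/2}\le\frac{gw}{32}\,k^{(3+3w-n)/2}\le\frac{gw}{32}\,2^{3/2-5n/16}\le\frac1{32}.
\]
The last step uses $g\le2^{n/4-8}$ and $w\le n/8\le2^{n/16}$, which holds for $n\ge32$. On $\mathcal E$ every prefix of the record is light. So $\mathcal E$ has probability at least $3/8-1/32>1/4$ in the planted process, and hence under $P_{J,\theta}$ for some fixed $\theta$.
\end{proof}

\section{Proofs for Realizable Confidence}\label{app:confidence}
\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
If $L\le d$, apply Theorem~\ref{thm:upper} with $G=1$, noting that $\Psi(1)\le2B+2RL$. For $L>d$ it suffices to give a learner that uses $\tO((Rd+L)/\eps)$ rounds. Let $h^\star$ be the target and put $\alpha=\delta/(2\lambda)$. Start with the list of all realized labels, and run one stage for each $s=2^\lambda,2^{\lambda-1},\ldots,2$.

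\textit{Describe a stage.}
Let $\mu$ be the current list, of size at most $s$. For $m$ fresh rounds, predict each label of $\mu(x_i)$ with probability $1/s$, and otherwise skip. A hypothesis \emph{survives} if it agrees with no rejected prediction. The target survives. Choose survivors $h_1,\ldots,h_{s/2}$ in order, with $h_j$ maximizing the number of indices $i$ for which
\[
h_j(x_i)\in\mu(x_i)\setminus\{h_1(x_i),\ldots,h_{j-1}(x_i)\}.
\]
The next list is $\mu'=h_1\cup\cdots\cup h_{s/2}$.

\textit{Missing the target creates many wrong labels.}
Let $u_j$ count the indices with $h^\star(x_i)\in\mu(x_i)\setminus\{h_1(x_i),\ldots,h_j(x_i)\}$, and put $u=u_{s/2}$. Since $h^\star$ is a candidate at step $j$, that step adds at least $u_{j-1}$ new index--label pairs inside $\mu$. Exactly $u_{j-1}-u_j$ of them carry the correct label. At least $u_j\ge u$ of them are therefore wrong. If $a_i$ is the number of wrong labels in $\mu(x_i)\cap\mu'(x_i)$, then $\sum_ia_i\ge us/2$. None of these $a_i$ labels was tested in round $i$, because all $h_j$ survive.

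\textit{Bound the mass lost.}
Condition on the instances and fix the restrictions of $s/2$ hypotheses to them. The probability that none of their wrong labels is tested is $\prod_i(1-a_i/s)\le\exp(-\sum_ia_i/s)$. By \ref{f:nat} there are at most $\Pi:=(2mR^2)^{ds/2}$ choices of restrictions. So $u\le2\ln(\Pi/\alpha)$ with probability at least $1-\alpha$.

The events $\{x:h^\star(x)\in\mu(x)\setminus\{f_1(x),\ldots,f_{s/2}(x)\}\}$, with $f_j\in\cH$, have at most $\Pi$ patterns on $2m$ points. By \ref{f:vc}, except with a further probability $\alpha$,
\[
\Pr_x[h^\star(x)\in\mu(x)\setminus\mu'(x)]\le\frac{2u}m+\frac4m\ln\frac{4\Pi}\alpha\le\frac8m\ln\frac{4\Pi}\alpha.
\]
This is at most $\eps/\lambda$ for some $m=\tO((sd+L)/\eps)$, and $s\le2R$. After $\lambda$ stages the list is a single hypothesis. Its error is at most $\eps$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conflower}]
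We follow \citet{ZYW26}. Put $t=\min\{\lfloor n/4\rfloor,\lfloor\log_2(1/\delta)\rfloor-1\}$. Then $t\ge\max\{1,\min\{n,L\}/8\}$ and $2^{-t}\ge2\delta$. Spread mass $4\eps$ uniformly on $\F_2^n$, put the rest on the anchor, and draw the target uniformly. An output that does not select the target's group has error at least $2\eps$.

Suppose that a learner uses $m\le gt/(128\eps)$ rounds. Fix its seed and run it with true responses at the anchor and negative responses elsewhere, extending its rule arbitrarily if needed. This run does not depend on the target. The expected number of informative rounds is at most $gt/32$. It exceeds $gt/4$ with probability at most $1/8$.

Before a round, consider each group named in fewer than $t$ earlier informative rounds, and take the span of the instances of those rounds. The union of these spans has at most $g2^t$ elements. The probability that some arriving instance lies in the current union is at most $4\eps m\,g2^{t-n}\le g^2t2^{t-n}/32\le1/32$. Here we used $g^2\le2^{n/2}$ and $t2^t\le2^{n/2}$.

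With probability at least $3/4$, neither event occurs. Then at least $3g/4$ groups are named in fewer than $t$ informative rounds, each on linearly independent instances. In each such group, a fraction at least $2^{1-t}$ of the parameters makes all these predictions wrong. These targets produce exactly the simulated run, whose output selects at most one group. The average failure probability is at least
\[
\frac34\Bigl(\frac34-\frac1g\Bigr)2^{1-t}\ge\frac34\,2^{-t}>\delta.\qedhere
\]
\end{proof}

\section{Proofs of Optimality and Its Consequences}
\subsection{Gluing}
The \emph{$i$th part} of a gluing is the subclass that equals the base hypotheses outside block $i$. It has the same profile as that block.

\begin{lemma}[Gluing]\label{lem:glue}
The profile of a gluing of $r$ blocks is the entrywise maximum of their profiles. Each of its sample complexities is at least that of every block. At $\nu=1$, its sample complexity is at most the sum of those of its parts at $(\eps/2,\delta/2)$, plus $O(r\ln(2r/\delta)/\eps^2)$. The same holds in the realizable case with the additive term $O(r\ln(2r/\delta)/\eps)$.
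\end{lemma}
\begin{proof}
Suppose that a witness has coordinates $x$ and $x'$ in different blocks. Some vector differs from the base at $x$, since every vector has a neighbor there. This vector and its neighbor at $x'$ both differ from the base at $x$. Both then equal the base at $x'$, a contradiction. So every witness lies in one block. The restriction of the gluing to a block is the class of that block. This proves the claim about profiles, and gives the lower bound by using distributions supported on one block.

For the upper bounds, run a learner for each part. With probability at least $1-\delta/2$, the output for a best part has excess error at most $\eps/2$. Predicting with a fixed classifier reveals its mistakes. Test each output on fresh rounds and return the one with the fewest mistakes. Hoeffding's inequality gives the first additive term, and the multiplicative Chernoff bound gives the second.
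\end{proof}

\subsection{The Completed Class}\label{app:complete}
\role{Each term is forced by its own family of distributions. The largest of a constant number of terms is a constant fraction of their sum.}
\begin{proof}[Proof of Theorem~\ref{thm:complete}]
By \eqref{eq:basic} and \eqref{eq:muxdim}, the profile of each added block is entrywise at most that of $\cH$. Lemma~\ref{lem:glue} shows that the profile is unchanged. The class $\cH^\sharp$ has an anchor, so \ref{f:base} gives the baseline $(B+L)/(192\eps)$ for both sample complexities. Put $G=\nu/\eps$.

\textit{The term $B_G$.}
Let $\ell<R$ attain the maximum in \eqref{eq:psi}. Let $k$ be the largest power of two not exceeding $\ell+1$. Put $n=d_{k-1}\ge d_\ell$ and $g=\min\{\lfloor R/k\rfloor,\lfloor G/8\rfloor\}$.

If $g\le1$, then $R<4\ell$ or $G<16$, so $B_G\le16B$. If $g\ge2$ and $n<32+4\log_2g$, then $B_G\le Rn\le72\lambda B$. In both cases the baseline is $\Omega(B_G/(\lambda\eps))$. Otherwise Theorem~\ref{thm:noise} applies to $\cM(g,k,n)$, which is a subclass of a block. Since $k>\ell/2$, we have $gk\ge\min\{R,G\ell\}/32$. The resulting bound is $\Omega(B_G/\eps)$.

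\textit{The terms $Gd$ and $GL$.}
This is the classical full-information argument. The baseline suffices if $G\le16$, so let $\beta=8/G<1/2$. The block with $k=2$ has $d$ instances on which all choices between two labels are realized. Spread mass $\nu$ uniformly over them and put the rest on the correctly labeled anchor. At each instance, give a favored label probability $(1+\beta)/2$ and the other label probability $(1-\beta)/2$. Then $\opt\le\nu$. Missing the favored label on more than $1/8$ of the instances gives excess error greater than $\eps$.

Changing one favored label changes the law of an example by KL divergence at most $3\nu\beta^2/d=192\eps/(Gd)$. If $m\le Gd/(1536\eps)$, Pinsker's inequality bounds the total variation distance of the two samples by $1/4$. For uniformly random favored labels, each is then missed with probability at least $3/8$. The missed fraction exceeds $1/8$ with probability at least $2/7>\delta$. This gives $\Omega(Gd/\eps)$, which also covers $GL/\eps$ when $\delta>1/16$.

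For $\delta\le1/16$, put the mass $\nu$ on one of the instances. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-192\eps m/G}$ for any successful learner. Hence $m\ge GL/(384\eps)$.

\textit{The term $RL$.}
The baseline suffices if $\delta>1/16$, so let $\delta\le1/16$. Put mass $3\eps$ on an instance $b$ with $R$ realized labels, and the rest on the correctly labeled anchor. Under $Q_0$ the label of $b$ is uniform among these labels. Under $Q_y$ it equals $y$ with probability $2/3$ and is uniform otherwise. Under $Q_y$ we have $\opt\le\eps\le\nu$, and an output with $\hat h(b)\ne y$ has excess error at least $2\eps$.

Run a successful learner for $m$ rounds under $Q_0$. At least $R/2$ labels $y$ have $\Pr[\hat h(b)=y]\le1/2$. One of them is predicted at $b$ at most $6\eps m/R$ times in expectation. Fix this $y$. In the KL divergence from the interaction under $Q_0$ to the interaction under $Q_y$, a prediction of $y$ at $b$ contributes at most $\ln3$, since $Q_y\ge Q_0/3$. Any other prediction at $b$ contributes at most $(\ln3)/R$. By the chain rule, the divergence is at most $10\eps m/R$.

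The event $\hat h(b)\ne y$ has probability at least $1/2$ under $Q_0$ and at most $\delta$ under $Q_y$. By data processing, the divergence is at least $L/2-\ln2\ge L/4$. Hence $m\ge RL/(40\eps)$. This proves the first inequality of the theorem.

\textit{The realizable term $R\min\{L,d\}$.}
Put $g=\lfloor R/2\rfloor$. If $g\ge4$ and $d\ge32+4\log_2g$, apply Proposition~\ref{prop:conflower} to the block $\cM(g,2,d)$. Otherwise $R\le7$ or $d\le36\lambda$. Then $Rd\le72\lambda B$, and the baseline suffices.
\end{proof}

\subsection{Separations}\label{app:limits}
\begin{proof}[Proof of Corollary~\ref{cor:separation}]
(i) The first class is $\cM(n,n,n)$. The second is the gluing of $\cM(1,n,n)$ and $\cM(1,n^2,1)$. Their profiles agree by \eqref{eq:muxdim} and Lemma~\ref{lem:glue}. Theorem~\ref{thm:noise} and Corollary~\ref{cor:bds} give $\tT(n^4)$ for the first. Both parts of the second have $\Psi(8n)=O(n^2)$. Theorem~\ref{thm:upper}, Lemma~\ref{lem:glue}, and \ref{f:base} give $\tT(n^3)$ for it.

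(ii) Let $\cH$ be the gluing of $\cM(1,k,\lceil(R/k)^\sigma\rceil)$ over the powers of two $k\in[2,R]$. Then $B=\Theta(R)$ and $d_\ell=\Theta((R/\ell)^\sigma)$ for $\ell<R$. For $16\le G\le R$ we have $B_G=\Theta(RG^\sigma)$, attained up to constants at $\ell=\lfloor R/G\rfloor$. Also $Gd=O(RG^\sigma)$. Apply Theorems~\ref{thm:upper} and~\ref{thm:complete} to $\cH^\sharp$ with $G=1/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nofinite}]
Put $p=r+1$ and let $n$ be a large power of two. Constants here may depend on $r$. For each problem we construct blocks $\cM_1,\ldots,\cM_p$ and parameter values $(\eps_j,\delta_j)$. At $(\eps_j,\delta_j)$, block $j$ will need $\Omega(n^{3p+j}/\eps_j)$ rounds, while the profile of every other block will give an upper bound of $\tO(n^{3p+j-1}/\eps_j)$.

\textit{Blocks for the agnostic problem.}
Take $\cM_j=\cM(n^{2j},n^{3p-2j},n^j)$, $\eps_j=1/(8n^{2j})$, and $\delta_j=1/4$. Theorem~\ref{thm:noise} gives the lower bound. For block $i$ at $G=1/\eps_j$, \eqref{eq:muxdim} gives
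\[
\Psi(G)=O\bigl(n^{3p}+\min\{n^{3p+i},n^{3p+2j-i}\}\bigr).
\]
This is $O(n^{3p+j-1})$ for $i\ne j$, so Theorem~\ref{thm:upper} gives the upper bound. Every block has $B=n^{3p}-1\ge1/\eps_j$.

\textit{Blocks for the realizable problem.}
Take $\cM_j=\cM(n^{3p-j},2,n^{2j})$, $\eps_j=1/16$, and $\delta_j=\exp(-n^{2j})$. Proposition~\ref{prop:conflower} gives the lower bound. For block $i$, the numerator in Theorem~\ref{thm:confidence} is $O(n^{3p}+n^{3p-i+2\min\{i,j\}})$. This is again $O(n^{3p+j-1})$ for $i\ne j$. Every block has $\ln(1/\delta_j)\le B\le n^{3p}$.

\textit{One parameter cannot serve two blocks.}
The rest is the standard argument for the dimension of a partial order \citep{DM41}. In either problem, glue the $p$ blocks. Let $\cH_j$ be the $j$th part and let $\cH_{-j}$ be the union of the other parts. By Lemma~\ref{lem:glue}, for large $n$ the sample complexity of $\cH_j$ at $(\eps_j,\delta_j)$ exceeds that of $\cH_{-j}$ by a factor greater than $n^{2/3}$.

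Suppose that $F$ is within a factor $n^{1/3}$ of all these $2p$ sample complexities. Then at $(\eps_j,\delta_j)$ it is larger on $\cH_j$ than on $\cH_{-j}$. As $F$ is nondecreasing, some index $i(j)$ has $D_{i(j)}(\cH_j)>D_{i(j)}(\cH_{-j})$. Since $p>r$, two distinct blocks $j,j'$ have the same index. Write $D$ for that parameter. We have $\cH_{j'}\subseteq\cH_{-j}$ and $\cH_j\subseteq\cH_{-j'}$, so
\[
D(\cH_j)>D(\cH_{-j})\ge D(\cH_{j'})>D(\cH_{-j'})\ge D(\cH_j),
\]
a contradiction. Hence $F$ errs by a factor greater than $n^{1/3}\ge B^{1/(9p)}$ on one of these classes. Its dimension $B$ is at least $n^{2p}$, which is unbounded as $n$ grows.
\end{proof}

\end{document}
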